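# Divergence sets of a deconvolution estimator of cumulative distribution function under ordinary smooth errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the Fourier cut-off estimator of a distribution function, with cut-off $T=kn^a$ and a known ordinary smooth error density of order $\alpha>0$. Almost surely it converges everywhere if $a<1/\max\{\alpha,2\alpha-1\}$, and it can be inconsistent at every point if $(2\alpha-1)a\ge1$. For $\alpha<1$ there is an intermediate range of $a$, in which we determine how large the set of failure can be. The largest Hausdorff dimension of the random divergence set is $2\alpha-1/a$. The largest dimension of the set of fixed points where strong consistency fails is $2/(2-(2\alpha-1)a)-2\alpha$ if $\alpha>1/2$, and zero otherwise. For each $\alpha$, one error density attains these bounds for all such $a$.

**Keywords** Cumulative distribution function, Deconvolution problem, Strong consistency, Divergence set, Hausdorff dimension.

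**AMS 2010 subject classifications** 62G05, 62G20, 60F15, 28A78.

## 1. Introduction

Let $Y_1,Y_2,\dots$ be independent observations from the model

$$Y=X+\varepsilon,\tag{1}$$

where $X$ has an unknown density $f_X$ and the error $\varepsilon$, independent of $X$, has a known density $f_\varepsilon$. The goal is to estimate the distribution function $F_X$. We suppose that the error is ordinary smooth of order $\alpha$ in the sense of Fan [7], so that its characteristic function $\phi_\varepsilon$ decays like $|t|^{-\alpha}$. Dattner et al. [5] established minimax properties of the estimator

$$\widehat F_{X;T}(x):=\frac12-\frac1\pi\int_0^T\frac1t\,\Im\left\{\frac{\frac1n\sum_{j=1}^n\mathrm e^{\mathrm it(Y_j-x)}}{\phi_\varepsilon(t)}\right\}\mathrm dt.\tag{2}$$

Kernel versions have also been studied. Under regularity conditions, Hall and Lahiri [9] found a variance of order $T^{2\alpha-1}/n$ for $\alpha>1/2$. They also showed that mean square convergence requires no smoothing when $\alpha<1/2$ and $f_X$ is bounded. Söhl and Trabs [16] proved a Donsker theorem for $\alpha<1/2$, assuming among other things a bounded $f_X$ and a bound on $(1/\phi_\varepsilon)'$. Mynbaev et al. [14] recently treated targets without a density.

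The closest work is that of Trang and Phuong [18]. For $\alpha>1$, and under (A1), (A2) and (B1) below, they proved that (2) is strongly consistent at every $x$ when $T=kn^a$ and $a<1/(4\alpha-1)$. We ask how far this conclusion extends in the $(\alpha,a)$ plane, and at how many points it can fail afterwards. Two sets measure the failure:

$$\mathcal D:=\{x:\widehat F_{X;T}(x)\not\to F_X(x)\text{ as }n\to\infty\},\qquad D:=\{x:\mathbb P(x\in\mathcal D)>0\}.$$

The set $\mathcal D$ is random and $D$ is not. The result of [18] says that $D=\emptyset$.

For $\alpha\ge1$, the worst case passes from convergence everywhere to convergence nowhere at $a=1/(2\alpha-1)$, as the known variance suggests. Our main contribution concerns $\alpha<1$. An intermediate range then begins at $a=1/\alpha$, and we find the largest Hausdorff dimension of both sets throughout it. The lower bounds come from a specially constructed error density, and they remain valid under the conditions (A1) and (B1) of [18].

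We know of no earlier results on these sets in deconvolution. Dimensions of exceptional sets were computed for empirical increments by Deheuvels and Mason [6], and for Fourier series by Aubry [1] and Bayart and Heurteaux [2]. From [1, 2] we borrow the use of Carleson's theorem for upper bounds and of mass transference for lower bounds. Capacity arguments for divergence sets go back to Beurling [4], and random constructions of measures with small Fourier transform to Salem [15].

## 2. The main results

We write $\phi_U$ for the characteristic function of $U$, $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$ and $H^r$ for the $L^2$ Sobolev space of order $r$. Hausdorff dimension is denoted by $\dim$, with $\dim\emptyset=0$. The spectrum of a function is the support of its Fourier transform. Positive constants $c,C$ may change from line to line. The integral in (2) is improper at zero. Unless stated otherwise, $T=T_n=kn^a$ with $k,a>0$, and $n$ is large.

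We use the following assumptions.

**(A1)** There are $C,\xi>0$ such that $|\phi_\varepsilon(t)|\ge1-C|t|^\xi$ near $t=0$.

**(A2)** There are $c_1,c_2,\alpha>0$ such that $c_1(1+|t|)^{-\alpha}\le|\phi_\varepsilon(t)|\le c_2(1+|t|)^{-\alpha}$ for all $t$.

**(B1)** $\int_1^\infty t^{-1}|\phi_X(t)|\,\mathrm dt<\infty$.

**(B2)** $|\phi_X(t)|\le C(1+|t|)^{-\rho}$ for all $t$, where $\rho\ge0$ is given.

Assumption (A2) is that of [18] without the restriction $\alpha>1$. Every $X$ satisfies (B2) with $\rho=0$. Put

$$\gamma:=2\alpha-1,\qquad a_0:=\frac1{\max\{\alpha,\gamma\}},\qquad a_1:=\begin{cases}1/\gamma,&\alpha>1/2,\\ \infty,&\alpha\le1/2.\end{cases}$$

Thus $a_0<a_1$ exactly when $\alpha<1$. For $a_0\le a<a_1$, put

$$\theta:=\begin{cases}1/(2-a\gamma),&\alpha\ge1/2,\\ \alpha,&\alpha<1/2,\end{cases}\qquad\Delta:=2(\theta-\alpha-\rho).$$

**Theorem 1**
Assume (A2).

(a) If $a<a_0$, then $\mathcal D=\emptyset$ almost surely.

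(b) If $a_0\le a<a_1$, then $\dim\mathcal D\le2\alpha-1/a$ almost surely.

(c) If $a_0\le a<a_1$ and (B2) holds, then $\dim D\le\max\{\Delta,0\}$. If moreover $\Delta<0$, then $D=\emptyset$.

**Theorem 2**
For every $\alpha>0$ there is a symmetric error density satisfying (A1) and (A2) for which the following statements hold for all $k,a>0$.

(a) If $a\ge a_1$, then for every $f_X$ and every $x$, $\widehat F_{X;T}(x)$ does not converge to $F_X(x)$ in probability. In particular, $D=\mathbb R$.

(b) If $a_0\le a<a_1$, then for every $f_X$ we have $\dim\mathcal D=2\alpha-1/a$ almost surely.

(c) For every $\rho\ge0$ there is a density $f_X$, depending only on $\rho$ and satisfying (B1) and (B2), such that $\dim D=\max\{\Delta,0\}$ whenever $a_0\le a<a_1$.

When $\Delta=0$ the set $D$ has dimension zero, and we do not decide whether it can be nonempty. The next result shows that an irregular $\phi_\varepsilon$ is needed in Theorem 2(c).

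**Proposition 1**
Assume (B1) and (A2) with $\alpha<1$. Suppose that $\phi_\varepsilon$ is continuously differentiable on $[1,\infty)$ and that $|\phi_\varepsilon'(t)|\le Ct^{-\alpha-1}$ there. Then $D=\emptyset$ for every sequence $T_n\to\infty$.

The proof of Theorem 1 rests on three known results.

**Lemma 1** (Bernstein; see Corollary C.1 in Härdle et al. [10])
If $U_1,\dots,U_n$ are i.i.d. and centred, with $|U_j|\le M$, then for $u>0$,
$$\mathbb P\Big(\Big|\frac1n\sum_{j=1}^nU_j\Big|\ge u\Big)\le2\exp\Big\{-\frac{nu^2}{2(\mathbb EU_1^2+Mu/3)}\Big\}.$$

**Lemma 2** (Carleson–Hunt; see Chapter 6 in Grafakos [8])
For $f\in L^2(\mathbb R)$, let $\Pi_Tf$ be obtained by restricting the Fourier transform of $f$ to $[-T,T]$, and let $\mathcal Cf:=\sup_{T>0}|\Pi_Tf|$. Then $\|\mathcal Cf\|_2\le C\|f\|_2$.

**Lemma 3** (Frostman; see Chapters 2 and 3 in Mattila [13])
Let $0<s<1$. A Borel subset of $\mathbb R$ of dimension greater than $s$ carries a probability measure $\nu$ such that
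$$\int|\widehat\nu(t)|^2(1+|t|)^{s-1}\,\mathrm dt<\infty.\tag{3}$$

We call the intervals $[j/R,(j+1)/R]$, $j\in\mathbb Z$, the $R$-cells. On such a cell $I$, a smooth function satisfies $\sup_I|f|\le R\int_I|f|+\int_I|f'|$. Hence

$$\sup_I|f|^2\le2R\int_I|f|^2+\frac2R\int_I|f'|^2.\tag{4}$$

In particular, if $f\in L^2$ has spectrum in $[-R,R]$, then

$$\sum_I\sup_I|f|^2\le4R\|f\|_2^2.\tag{5}$$

**Proof of Theorem 1**

*Reduction to high frequencies.* By the local form of Wiener's lemma [11, Chapter VIII], there is $v\in L^1$ with $1/\phi_\varepsilon(t)=\int\mathrm e^{\mathrm itz}v(z)\,\mathrm dz$ on $[-1,1]$. Since $\phi_\varepsilon(-t)=\overline{\phi_\varepsilon(t)}$, we may take $v$ real. With $\operatorname{Si}(y):=\int_0^yt^{-1}\sin t\,\mathrm dt$, it follows that

$$L(y):=\frac1\pi\int_0^1\frac1t\Im\Big\{\frac{\mathrm e^{\mathrm ity}}{\phi_\varepsilon(t)}\Big\}\mathrm dt=\frac1\pi\int\operatorname{Si}(y+z)v(z)\,\mathrm dz.$$

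The improper integral converges boundedly, and $L$ is bounded and continuous. We have

$$\widehat F_{X;T}(x)=\frac12-\frac1n\sum_{j=1}^n(L+K_T)(Y_j-x),\qquad K_T(y):=\frac1{2\pi}\int_{1\le|t|\le T}\frac{\mathrm e^{\mathrm ity}}{\mathrm it\,\phi_\varepsilon(t)}\,\mathrm dt.$$

By Fubini's theorem and bounded convergence,
$$\mathbb E\widehat F_{X;T}(x)=\tfrac12-\pi^{-1}\mathbb E\operatorname{Si}(T(X-x))\to F_X(x)\quad\text{for every }x.$$
Almost surely the empirical distribution of the $Y_j$ converges weakly, so the averages of $L(Y_j-x)$ converge to their means for all $x$ at once. Therefore, almost surely,

$$\mathcal D=\{x:Z_n(x)\not\to0\},\qquad Z_n(x):=\frac1n\sum_{j=1}^n\big(K_{T_n}(Y_j-x)-\mathbb EK_{T_n}(Y-x)\big).\tag{6}$$

In this proof $R$ and $N$ run over powers of two. Put $V_R:=K_{2R}-K_R$. By (A2),

$$\|K_T\|_\infty\le CT^\alpha,\quad\|K_T'\|_\infty\le CT^{\alpha+1},\quad\|V_R\|_2^2\le CR^\gamma,\quad\|V_R'\|_2^2\le CR^{\gamma+2}.\tag{7}$$

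*Part (a).* The Fourier transform of $(\Pi_TV_R)^2$ is supported in $[-4R,4R]$ and bounded by $CR^\gamma$. Thus, for all $x$,

$$\mathbb E(\Pi_TV_R)(Y-x)^2\le CR^\gamma\int_{-4R}^{4R}|\phi_\varepsilon(t)|\,\mathrm dt\le CR^{1/a_0}\ln(2R).$$

Summing over $R\le T$ by Minkowski's inequality gives $\mathbb EK_T(Y-x)^2\le CT^{1/a_0}\ln T$. For fixed $u>0$, Lemma 1 now yields

$$\sup_x\mathbb P(|Z_n(x)|>u)\le2\exp\{-cn^{1-a/a_0}/\ln n\}.$$

By (7), the supremum of $|Z_n|$ on $[-n,n]$ is within $u$ of its maximum on a grid of polynomial size. The Borel–Cantelli lemma shows that this supremum tends to zero almost surely.

*Part (b).* Define

$$W_{n,R}(x):=\sum_{j=1}^n\big(V_R(Y_j-x)-\mathbb EV_R(Y-x)\big),\qquad U_{N,R}:=\frac1N\max_{n\le N}\mathcal CW_{n,R}.$$

For $N/2<n\le N$ we have $|Z_n|\le2\sum_{R\le T_N}U_{N,R}$. For fixed $x$, the sequence $\mathcal CW_{n,R}(x)$ is a nonnegative submartingale. Doob's inequality and Lemma 2 give

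$$\mathbb E\big\|\max_{n\le N}\mathcal CW_{n,R}\big\|_2^2\le C\,\mathbb E\|W_{N,R}\|_2^2\le CN\|V_R\|_2^2.$$

The same bound holds with $W'_{n,R}$ and $V_R'$. Applying (4) to each $\Pi_TW_{n,R}$ and summing over the $R$-cells, we obtain

$$\mathbb E\sum_I\sup_IU_{N,R}^2\le CR^{2\alpha}/N.$$

For $R\le T_N$, call an $R$-cell $I$ bad at stage $N$ if $\sup_IU_{N,R}>(\ln N)^{-2}$. Outside the bad cells of stage $N$ we have $|Z_n|\le C/\ln N$ for $N/2<n\le N$. So every point of $\mathcal D$ lies in bad cells at infinitely many stages. If $2\alpha-1/a<s<2\alpha$, then

$$\mathbb E\sum_N\ \sum_{I\text{ bad at stage }N}|I|^s\le C\sum_N\frac{(\ln N)^4}N\sum_{R\le T_N}R^{2\alpha-s}<\infty.$$

The tails of this family of cells cover $\mathcal D$, so $\dim\mathcal D\le s$ almost surely.

*Part (c).* Fix $s\in(\Delta,1)$. We shall find a Borel set $B\supset D$ such that $\nu(B)=0$ for every probability measure $\nu$ satisfying (3). For $s>0$, Lemma 3 then gives $\dim D\le s$. For $s<0$, every point mass satisfies (3), so $D=\emptyset$.

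Let $h_\nu(y):=\int f_Y(y+x)\,\nu(\mathrm dx)$. By (A2), (B2) and (3),

$$h_\nu\in H^\tau,\qquad\tau:=\alpha+\rho+\frac{s-1}2>\theta-\frac12.\tag{8}$$

• Suppose $\alpha<1/2$. Put $G_R:=\mathcal CV_R$ and
$$B:=\Big\{x:\sum_R\mathbb EG_R(Y-x)=\infty\Big\}.$$
For $T\ge R_0$ we have $|K_T-K_{R_0}|\le\sum_{R\ge R_0}G_R$. If $x\notin B$, the strong law of large numbers therefore gives
$$\limsup_n|Z_n(x)|\le2\sum_{R\ge R_0}\mathbb EG_R(Y-x)\quad\text{almost surely.}\tag{9}$$
Letting $R_0\to\infty$ shows that $D\subset B$.

The operator $\mathcal C$ is sublinear and commutes with translations. By Lemma 2,
$$\|G_R(\cdot+z)-G_R\|_2\le C\|V_R(\cdot+z)-V_R\|_2\le C|z|\,\|V_R'\|_2.$$
Hence $\|G_R\|_{H^r}\le CR^{\alpha-1/2+r}$ for $r=0$ and $r=1$, and by interpolation for $0<r<1$. By (8) we can choose $r$ with $\max\{0,-\tau\}\le r<1/2-\alpha$. Then
$$\int\sum_R\mathbb EG_R(Y-x)\,\nu(\mathrm dx)=\sum_R\int G_Rh_\nu\le C\|h_\nu\|_{H^{-r}}\sum_RR^{\alpha-1/2+r}<\infty,$$
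so $\nu(B)=0$.

• Suppose $\alpha\ge1/2$, so that $1/2\le\theta<1$. By (8), choose $p\in(1,1/\theta)$ with $1/p-1/2<\tau$. Sobolev's embedding gives $h_\nu\in L^{p/(p-1)}$. Since $2-p>a\gamma$, we can also choose $b\in(0,1)$ with $b(2-p)>a\gamma$. Put

$$M:=N^b,\quad K_N^*:=\mathcal CK_{T_N},\quad g_N:=\min\{K_N^*,(K_N^*)^2/M\},\quad u_N(x):=\mathbb Eg_N(Y-x),$$

and $B:=\{x:\sum_Nu_N(x)=\infty\}$. Pointwise, $g_N^p\le M^{p-2}(K_N^*)^2$. By Lemma 2 and (7),
$$\|g_N\|_p^p\le CN^{a\gamma-b(2-p)}\ln N.$$
Hölder's inequality gives $\sum_N\int u_N\,\mathrm d\nu=\sum_N\int g_Nh_\nu<\infty$. Thus $\nu(B)=0$.

Let $x\notin B$ and $N/2<n\le N$. Split $K_{T_n}$ into its parts on $\{K_N^*\le M\}$ and on $\{K_N^*>M\}$. At $Y-x$, the first part is bounded by $M$ and has second moment at most $Mu_N(x)\le CM$. By Lemma 1, its contribution to $Z_n(x)$ exceeds a fixed level in absolute value with probability at most $2\exp\{-cn^{1-b}\}$. These probabilities are summable.

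The contribution of the second part is bounded, for all these $n$, by
$$\frac2N\sum_{j=1}^Ng_N(Y_j-x)+u_N(x).$$
This variable has mean $3u_N(x)$, which is summable in $N$. Hence $Z_n(x)\to0$ almost surely, and $D\subset B$. □

**Proof of Proposition 1**

The function $1/(t\phi_\varepsilon(t))$ is $O(t^{\alpha-1})$ on $[1,\infty)$, and its derivative is $O(t^{\alpha-2})$. Integration by parts gives $G_R(y)\le CR^\alpha/(1+R|y|)$, where $G_R=\mathcal CV_R$. Hence $\sum_RG_R(y)\le C|y|^{-\alpha}$. Esseen's inequality $\mathbb P(|Y-x|\le r)\le Cr\int_0^{1/r}|\phi_Y|$ and (B1) yield

$$\mathbb E|Y-x|^{-\alpha}=\alpha\int_0^\infty r^{-\alpha-1}\mathbb P(|Y-x|\le r)\,\mathrm dr\le C\int_0^\infty t^{\alpha-1}|\phi_Y(t)|\,\mathrm dt<\infty.$$

So (9) applies at every $x$. Its proof used only $T_n\to\infty$. □

Theorem 2 requires five further lemmas. Fix a smooth function $\chi\not\equiv0$ supported in $[1/2,1]$, with $0\le\chi\le1$.

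**Lemma 4** (mass transference; see Theorem 2 in Beresnevich and Velani [3])
Let $0<s<1$, and let $I_j$ be closed intervals with centres $x_j$ and radii $r_j\to0$. If almost every $x\in[0,1]$ satisfies $|x-x_j|\le r_j^s$ for infinitely many $j$, then $\dim(\limsup_jI_j)\ge s$.

The statement in [3] assumes full measure in $\mathbb R$. The form above follows by discarding the intervals with $x_j\notin[-1,2]$ and adding the translates $I_j+q$ for integers $|q|\le j$.

**Lemma 5** (Lévy; see Proposition 2.3 in Ledoux and Talagrand [12])
If $U_1,\dots,U_n$ are independent symmetric random elements of a separable Banach space, then $\mathbb P(\max_j\|U_j\|>u)\le2\,\mathbb P(\|\sum_jU_j\|>u)$ for all $u>0$.

The next two lemmas are standard, and we include short proofs.

**Lemma 6**
Let $U_{n,1},\dots,U_{n,n}$ be i.i.d. real variables for each $n$. If $\sum_jU_{n,j}$ converges in probability to a constant $\mu$, then $n\,\mathbb E\min\{U_{n,1}^2,1\}\to0$.

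*Proof.* The characteristic function $\varphi_n$ of $U_{n,1}$ satisfies $\varphi_n(t)^n\to\mathrm e^{\mathrm i\mu t}$ uniformly on $[0,1]$. Taking continuous logarithms gives $n(\varphi_n(t)-1)\to\mathrm i\mu t$ uniformly. Integrate the real part over $[0,1]$ and use $1-(\sin u)/u\ge c\min\{u^2,1\}$. □

**Lemma 7**
If $\beta\in C^2(\mathbb R)$ is supported in $[1/2,1]$, $\Lambda\ge1$ and $z\in\mathbb R$, then
$$\Big|\int\beta(u)\mathrm e^{\mathrm i(\pm\Lambda u^2+zu)}\,\mathrm du\Big|\le C\|\beta\|_{C^2}\,\Lambda^{-1/2}(1+|z|/\Lambda)^{-2}.$$

*Proof.* For $|z|\le4\Lambda$ this is van der Corput's second derivative estimate [17, Chapter VIII]. Otherwise the first derivative of the phase has modulus at least $|z|/2$, and its second derivative has modulus at most $|z|$. Two integrations by parts give the stronger bound $C\|\beta\|_{C^2}z^{-2}$. □

**Lemma 8**
Let $0<s<1$, let $S$ be sufficiently large and put $m:=\lceil S^s\rceil$. There are points $z_l\in[(l-1)/m,l/m]$, $1\le l\le m$, such that $P(t):=\sum_l\cos(tz_l)$ satisfies

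$$|P(t)|\le\frac{2m}{1+|t|}+\sqrt m\ln S\quad(|t|\le2S),\qquad\int\chi(t/S)P(t)^2\,\mathrm dt\ge cmS,\tag{10}$$

where $c>0$ depends only on $\chi$.

*Proof.* Choose the $z_l$ independently and uniformly in their intervals, so that $\mathbb EP(t)=m(\sin t)/t$. By Hoeffding's inequality,
$$\mathbb P\big(|P(t)-\mathbb EP(t)|>\tfrac12\sqrt m\ln S\big)\le2\mathrm e^{-(\ln S)^2/8}.$$
The function $P-\mathbb EP$ is $2m$-Lipschitz. A union bound over a grid of mesh $1/m$ shows that the first property in (10) fails with probability $o(1/S)$.

Since $m/S\to0$, we have $\operatorname{Var}\cos(tz_l)\to1/2$ uniformly in $l$ and $t\ge S/2$. So the integral in (10) has mean at least $\frac14mS\int\chi$. It never exceeds $m^2S$, so the exceptional event contributes only $o(mS)$ to this mean. Some choice of the points therefore has both properties. □

**Proof of Theorem 2**

We perturb a fixed density in two ways. Narrow spikes at the points of Lemma 8 make $Y$ concentrate near a fractal set, and they also give $K_T$ many peaks. Oscillations with quadratic phase make $K_T$ large on a set of prescribed width. Parts (a) and (b) each use one perturbation, and part (c) matches the two.

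*Step 1: the error density.* For $\tau>0$, the function $p_\tau(t):=(1+|t|)^{-\tau}$ is the characteristic function of a gamma mixture of Cauchy laws. Its density satisfies

$$f_\tau(y)=\frac1{\pi\Gamma(\tau)}\int_0^\infty\frac{v^\tau\mathrm e^{-v}}{v^2+y^2}\,\mathrm dv\ge c_\tau\frac{S^{1-\tau}}{(1+S|y|)^2}\qquad(S\ge1),\tag{11}$$

as one sees by integrating over $[1/S,2/S]$.

Let $\eta\in(0,1/4]$ be a small constant depending only on $\alpha$ and $\chi$. Let $(s_i,\sigma_i)_{i\ge1}$ list every rational pair in $(0,\min\{1,2\alpha\})\times(0,1)$ infinitely often. Given a large number $S_i$, put $R_i:=S_i^{1/\sigma_i}$, and take $m_i$, $z_{i,l}$ and $P_i$ from Lemma 8 with $(s,S)=(s_i,S_i)$. Define

$$g_i(t):=b_i\Big(1-\frac{|t|}{2S_i}\Big)_+P_i(t),\qquad b_i:=\frac{S_i^{-\alpha}}{\sqrt{m_i}\,(\ln S_i)^2},\qquad\psi_i(t):=\chi\Big(\frac{|t|}{R_i}\Big)\cos\frac{t^2}{R_iS_i}.$$

If $\alpha\ge1$, set $g_i:=0$ instead. If $\alpha\le1/2$, set $\psi_i:=0$ instead.

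Put $\zeta_i:=g_i/p_\alpha$. For $\alpha<1$, (10) and $s_i<2\alpha$ give
$$\|\zeta_i\|_\infty\le b_i\big(2m_i+(3S_i)^\alpha\sqrt{m_i}\ln S_i\big)\le C/\ln S_i.$$
Starting from $R_0:=1$, we can therefore choose the $S_i$ inductively so that

$$S_i\ge2^{i+2}R_{i-1},\qquad R_i\ge2^iS_i,\qquad\|\zeta_i\|_\infty\le2^{-i}\eta^2/R_{i-1}.\tag{12}$$

Then $\psi:=\sum_i\psi_i$ and $\zeta:=\sum_i\zeta_i$ satisfy $|\psi|\le1$ and $|\zeta|\le\eta^2$. With $w:=1+\zeta(0)\in[1,1+\eta^2]$, define

$$\phi_\varepsilon:=w^{-1}p_\alpha\,(1+\eta\psi+\zeta).\tag{13}$$

This function is even, equals one at zero, and lies between $p_\alpha/2$ and $2p_\alpha$. On $[-1,1]$ we have $\psi=0$ and each $g_i$ is $2g_i(0)$-Lipschitz, so $\phi_\varepsilon$ is Lipschitz there. Thus (A1) and (A2) hold.

It remains to check that (13) comes from a density. For $\alpha<1$, the inverse Fourier transform of $g_i$ is
$$\check g_i(y)=\frac{b_iS_i}{2\pi}\sum_l\sum_\pm\Big(\frac{\sin S_i(y\pm z_{i,l})}{S_i(y\pm z_{i,l})}\Big)^2\ge0,$$
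and $\sum_i\|\check g_i\|_1=\zeta(0)$. For $\alpha>1/2$, apply Lemma 7 with $\Lambda=R_i/S_i$ and $z=R_iy$. By (11) and (12), the inverse Fourier transform of $p_\alpha\psi_i$ is bounded in modulus by
$$C\Big(\frac{S_i}{R_i}\Big)^{\alpha-1/2}\frac{S_i^{1-\alpha}}{(1+S_i|y|)^2}\le C2^{-i(\alpha-1/2)}f_\alpha(y).$$
These bounds are summable. For small $\eta$, (13) is therefore the characteristic function of a symmetric density with

$$f_\varepsilon\ge\frac14\Big(f_\alpha+\sum_i\check g_i\Big).\tag{14}$$

In particular, for every $f_X$, the density $f_Y$ is bounded away from zero on compact sets. From now on we drop the index $i$ from $S_i,R_i,m_i,b_i,z_{i,l},P_i$.

*Step 2: a set on which the kernel is large.* Let $\alpha>1/2$ and $h:=(R^\gamma S)^{1/2}$. We claim that there are $A,c>0$ such that, for large $i$ and $R\le T\le2R$,

$$\operatorname{Leb}\{y:|y|\le A/S,\ |K_T(y)|\ge ch\}\ge c/S.\tag{15}$$

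On $[1,T]$ write $(1+\eta\psi+\zeta)^{-1}=1-\eta\psi_i+e$, where $|e|\le C\eta^2+\mathbb I_{[1,R_{i-1}]}$. Correspondingly,
$$K_T/w=J_1-\eta J_{\psi_i}+J_e,\qquad J_f(y):=\frac1\pi\int_1^T\frac{(1+t)^\alpha}t f(t)\sin(ty)\,\mathrm dt.$$

Lemma 7 gives $|J_{\psi_i}(y)|\le Ch(1+S|y|)^{-2}$. By Plancherel's theorem, the identity $2\cos^2u=1+\cos2u$ and Lemma 7, we also have $\|J_{\psi_i}\|_2^2\ge cR^\gamma=ch^2/S$ for large $i$. Hence there are $c_0,A>0$, independent of $\eta$ and $i$, such that $|J_{\psi_i}|\ge c_0h$ on a subset of $\{c_0\le S|y|\le A\}$ of measure at least $c_0/S$.

For such $y$, split the integral defining $J_1$ at $t=S$ and integrate by parts on $[S,T]$. This gives
$$|J_1(y)|\le C(S^\alpha+SR^{\alpha-1})=o(h).$$

Finally, $\|J_e\|_2^2\le C(\eta^4R^\gamma+R_{i-1}^\gamma)\le C\eta^4h^2/S$ for large $i$. So $|J_e|>\eta c_0h/4$ only on a set of measure at most $C\eta^2/(c_0^2S)$. For small $\eta$ this is less than $c_0/(2S)$, and (15) follows.

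*Step 3: parts (a) and (c).* Let $\alpha>1/2$. Fix a listed pair $(s,\sigma)$, and let $i\to\infty$ through its occurrences. Let $n$ be the least integer with $T_n\ge R$. Then $T_n\le2R$ for large $i$, and $R\asymp n^a$, $S\asymp n^{a\sigma}$. By (15),

$$n\,\mathbb E\min\Big\{\frac{K_{T_n}(Y-x)^2}{n^2},1\Big\}\ge c\min\Big\{\frac{R^\gamma}n,\frac nS\Big\}\inf_{|y|\le A/S}f_Y(x+y).\tag{16}$$

If $\widehat F_{X;T}(x)\to F_X(x)$ in probability, then $n^{-1}\sum_jK_{T_n}(Y_j-x)$ converges in probability to a constant. By Lemma 6, the left side of (16) must then tend to zero.

If $a\gamma\ge1$, choose $\sigma<1/a$. The right side of (16) stays bounded away from zero for every $x$. This proves (a).

For (c), take $f_X:=\sum_{j\ge1}2^{-j}f_{\rho+1/j}$. It satisfies (B2). It also satisfies (B1), because $\int_1^\infty t^{-1}p_{\rho+1/j}(t)\,\mathrm dt\le j$. By Theorem 1(c) we may assume $\Delta>0$, which forces $1/2<\alpha<\theta<1$.

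Fix a rational $s\in(0,\Delta)$ and put $\lambda:=\alpha+\rho+s/2<\theta$. By (14), $f_\varepsilon$ gives mass at least $cb$ to each interval $[z_l-1/S,z_l+1/S]$. By (11), $f_X\ge S^{1-\rho-o(1)}$ on $[-(A+2)/S,(A+2)/S]$. Consequently, if $|x-z_l|\le1/S$ for some $l$, then
$$\inf_{|y|\le A/S}f_Y(x+y)\ge S^{1-\lambda-o(1)}.$$
For such $x$, the right side of (16) is at least $n^{\kappa(\sigma)-o(1)}$, where
$$\kappa(\sigma):=\min\{a\gamma-1,\,1-a\sigma\}+a\sigma(1-\lambda).$$

The number $\sigma^*:=1/(a\theta)$ lies in $(0,1)$, since $a\theta>a\alpha\ge1$. At $\sigma^*$ the two terms in the minimum agree, and $\kappa(\sigma^*)=1-\lambda/\theta>0$. Choose a rational $\sigma\in(0,1)$ with $\kappa(\sigma)>0$.

Along the occurrences of $(s,\sigma)$, every point lying in infinitely many intervals $[z_{i,l}-1/S_i,z_{i,l}+1/S_i]$ now belongs to $D$. For each such $i$, the intervals with the same centres and radius $S_i^{-s}\ge1/m_i$ cover $[0,1]$. Lemma 4 gives $\dim D\ge s$. Letting $s\uparrow\Delta$ proves (c).

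*Step 4: peaks of the kernel.* We turn to (b), so $\alpha<1$ and $2\alpha-1/a<1$. If $a>1/\alpha$, fix a rational $s$ with
$$\max\{0,2\alpha-3/a\}<s<2\alpha-2/a,$$
and let $i\to\infty$ with $s_i=s$. If $a=1/\alpha$, use all $i$ and put $s:=0$.

Now let $n=n_i$ be the least integer with $T_n\ge S$. Then $n\asymp S^{1/a}$ and $T_n\le2S$ for large $i$. Define

$$Q(y):=\frac1S\int\chi(t/S)\frac{\cos ty}{\phi_\varepsilon(t)}\,\mathrm dt,\qquad\widetilde Z_i(x):=\frac1n\sum_{j=1}^n\big(Q(Y_j-x)-\mathbb EQ(Y-x)\big).$$

The function $Q$ is obtained from $K_{T_n}$ by the Fourier multiplier $\pi\mathrm i(t/S)\chi(|t|/S)$. Hence there is a fixed Schwartz function $\omega$ such that

$$\widetilde Z_i(x)=\int Z_n(x+v/S)\,\omega(v)\,\mathrm dv.\tag{17}$$

We claim that there are $u>0$ and, for large $i$, sets $E_i\subset[0,1]$ with

$$|Q|\ge5un\text{ on }E_i,\qquad\#E_i=S^{s+o(1)},\tag{18}$$

whose points are more than $2r$ apart, where $r=r_i:=1/(n\,\#E_i)$.

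If $a=1/\alpha$, take $E_i=\{0\}$, since $Q(0)\ge cS^\alpha\ge cn$. Suppose $a>1/\alpha$. By (12), on $[S/2,S]$ we have $\psi=0$ and $|\zeta-\zeta_i|\le1/S$. Thus $Q/w=Q_0-Q_1+O(1)$ uniformly, where

$$Q_0(y):=\frac1S\int\chi(t/S)\frac{\cos ty}{p_\alpha(t)}\,\mathrm dt,\qquad Q_1(y):=\frac1S\int\chi(t/S)\frac{g_i(t)\cos ty}{p_\alpha(t)^2(1+\zeta_i(t))}\,\mathrm dt.$$

Summation over the points $z_l$ produces a nonnegative integrand. By (10),

$$\sum_lQ_1(z_l)=\frac bS\int\chi(t/S)\frac{(1-t/(2S))P(t)^2}{p_\alpha(t)^2(1+\zeta_i(t))}\,\mathrm dt\ge cm\,bS^{2\alpha}.$$

Each $S$-cell contains $z_l$ for at most two indices $l$. So (5), Plancherel's theorem and (10) give
$$\sum_lQ_1(z_l)^2\le CS\|Q_1\|_2^2\le Cm\,(bS^{2\alpha})^2(\ln S)^2.$$
By the Cauchy–Schwarz inequality, at least $cm/(\ln S)^2$ indices satisfy
$$Q_1(z_l)\ge cbS^{2\alpha}=S^{\alpha-s/2+o(1)}.$$
This is of larger order than $n$, because $\alpha-s/2>1/a$.

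Repeated integration by parts gives $|Q_0(y)|\le C_qS^\alpha(S|y|)^{-q}$ for every $q$. Since $s<1$, we get $Q_0(z_l)=O(1)$ for $l\ge2$. Discard $l=1$ and keep the selected indices of the more frequent parity. The remaining points are at least $1/m>2r$ apart. This proves the claim.

In both cases,
$$r=S^{-d+o(1)},\qquad d:=s+1/a\le2\alpha-1/a<1.\tag{19}$$

*Step 5: the peaks survive averaging.* Fix $x$. Regard $U_j:=Q(Y_j-\cdot)/n$ as an element of $C[x-r,x+r]$ with the supremum norm. By (18) and the lower bound on $f_Y$,
$$\mathbb P(\|U_1\|\ge5u)\ge\mathbb P\big(Y\in x+E_i+[-r,r]\big)\ge c_x/n.$$

On the other hand, $\|Q\|_2^2\le CS^{2\alpha-1}$. By (5), the set $\{|Q|>un\}$ meets at most $CS^{2\alpha}/n^2$ of the $S$-cells. Its $r$-neighbourhood therefore has measure at most
$$CrS^{2\alpha}/n^2=S^{2\alpha-3/a-s+o(1)}\to0.$$
Since $Y$ has a density, $\mathbb P(\|U_1\|>u)\to0$.

For independent copies $U_j'$, it follows that $\mathbb P(\|U_j-U_j'\|>2u)\ge c_x/(2n)$ for large $i$. Lemma 5 gives

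$$1-\mathrm e^{-c_x/2}\le2\,\mathbb P\Big(\Big\|\sum_j(U_j-U_j')\Big\|>2u\Big)\le4\,\mathbb P\Big(\sup_{|y-x|\le r}|\widetilde Z_i(y)|>u\Big).$$

By Fatou's lemma, the event

$$\sup_{|y-x|\le r_i}|\widetilde Z_i(y)|>u\quad\text{for infinitely many }i\tag{20}$$

has positive probability. It is invariant under finite permutations of the observations, so the Hewitt–Savage law gives it probability one. By Fubini's theorem, almost surely (20) holds for almost every $x$.

*Step 6: part (b).* Suppose $|\widetilde Z_i(x_0)|>u$ with $i$ large. By (7) and (19), $\|Z_n\|_\infty\le CS$ and $rS\ge S^\delta$ for some fixed $\delta>0$. The range $|v|>rS/2$ thus contributes $o(1)$ to (17). So there is $x_1$ with $|x_1-x_0|\le r/2$ and $|Z_n(x_1)|\ge u':=u/(2\|\omega\|_1)$.

Fix an integer $q>1/\delta$ and put
$$W(y):=Z_n(y)\Big(\frac{\sin S(y-x_1)}{S(y-x_1)}\Big)^q.$$
For $|y-x_1|\ge r/2$ we have $|W(y)|\le CS^{1-q\delta}=o(1)$. Therefore $|W|$ attains its maximum, which is at least $u'$, at a point $x_2$ with $|x_2-x_0|\le r$.

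The spectrum of $W$ lies in $[-(q+2)S,(q+2)S]$. Bernstein's inequality for such functions gives $\|W'\|_\infty\le(q+2)S\|W\|_\infty$. With $S':=2(q+2)S$, it follows that $|Z_n|\ge|W|\ge u'/2$ on an $S'$-cell containing $x_2$.

Let $\mathcal B_i$ be the family of $S'$-cells on which $|Z_{n_i}|\ge u'/2$ throughout. It is finite, because $Z_{n_i}\in L^2$. By (6), a point covered by $\mathcal B_i$ for infinitely many $i$ belongs to $\mathcal D$. By (20), almost surely almost every $x$ lies within $3r_i$ of the centre of a member of $\mathcal B_i$ for infinitely many $i$.

For $0<d'<d$, (19) gives $3r\le(2S')^{-d'}$ for large $i$. Lemma 4 then yields $\dim\mathcal D\ge d'$. Hence $\dim\mathcal D\ge s+1/a$ almost surely. If $a=1/\alpha$, this bound equals $2\alpha-1/a$. Otherwise let $s\uparrow2\alpha-2/a$ along a sequence. The reverse inequality is Theorem 1(b). □

## 3. Examples

The values below follow directly from the results of Section 2.

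**(E1)** Let $\alpha=2$, as for the Laplace error. Theorem 1(a) enlarges the range $a<1/7$ of [18] to $a<1/3$, with one null set for all $x$ and without (A1) or (B1). By Theorem 2(a), no larger range is valid for all errors satisfying (A1) and (A2) with this $\alpha$.

**(E2)** Let $\varepsilon$ be chi-squared with one degree of freedom, so that $\alpha=1/2$. By Proposition 1, under (B1) the estimator is strongly consistent at every fixed point, however fast $T$ grows.

**(E3)** Let $\alpha=3/4$, so that $a_0=4/3$ and $a_1=2$. The table gives the worst case over all models satisfying (A1), (A2) and (B1).

| Cut-off exponent | Random set $\mathcal D$ | Fixed set $D$ |
|---|---|---|
| $a<4/3$ | empty | empty |
| $a=4/3$ | dimension $3/4$ | dimension $0$ |
| $a=3/2$ | dimension $5/6$ | dimension $1/10$ |
| $a\uparrow2$ | dimension tends to $1$ | dimension tends to $1/2$ |
| $a\ge2$ | full Lebesgue measure | $\mathbb R$ |

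The last entry for $\mathcal D$ follows from $D=\mathbb R$, the Hewitt–Savage law and Fubini's theorem. The largest dimension of $\mathcal D$ jumps at $a_0$ and is continuous at $a_1$, whereas that of $D$ is continuous at $a_0$ and jumps at $a_1$.

## REFERENCES

1. J.-M. Aubry, *On the rate of pointwise divergence of Fourier and wavelet series in $L^p$*, Journal of Approximation Theory, vol. 138, pp. 97–111, 2006.
2. F. Bayart, and Y. Heurteaux, *Multifractal analysis of the divergence of Fourier series*, Annales Scientifiques de l'École Normale Supérieure, vol. 45, pp. 927–946, 2012.
3. V. Beresnevich, and S. Velani, *A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures*, Annals of Mathematics, vol. 164, pp. 971–992, 2006.
4. A. Beurling, *Ensembles exceptionnels*, Acta Mathematica, vol. 72, pp. 1–13, 1940.
5. I. Dattner, A. Goldenshluger, and A. Juditsky, *On deconvolution of distribution functions*, The Annals of Statistics, vol. 39, pp. 2477–2501, 2011.
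6. P. Deheuvels, and D. M. Mason, *On the fractal nature of empirical increments*, The Annals of Probability, vol. 23, pp. 355–387, 1995.
7. J. Fan, *On the optimal rates of convergence for nonparametric deconvolution problems*, The Annals of Statistics, vol. 19, pp. 1257–1272, 1991.
8. L. Grafakos, *Modern Fourier analysis*, Third edition, Springer, New York, 2014.
9. P. Hall, and S. N. Lahiri, *Estimation of distributions, moments and quantiles in deconvolution problems*, The Annals of Statistics, vol. 36, pp. 2110–2134, 2008.
10. W. Härdle, G. Kerkyacharian, D. Picard, and A. Tsybakov, *Wavelets, approximation, and statistical applications*, Springer, New York, 1998.
11. Y. Katznelson, *An introduction to harmonic analysis*, Third edition, Cambridge University Press, 2004.
12. M. Ledoux, and M. Talagrand, *Probability in Banach spaces*, Springer, Berlin, 1991.
13. P. Mattila, *Fourier analysis and Hausdorff dimension*, Cambridge University Press, 2015.
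14. K. Mynbaev, C. Martins-Filho, and C. Brown, *Estimation of distribution functions, their jumps and interval probabilities under measurement error*, arXiv:2608.13152, 2026.
15. R. Salem, *On singular monotonic functions whose spectrum has a given Hausdorff dimension*, Arkiv för Matematik, vol. 1, pp. 353–365, 1951.
16. J. Söhl, and M. Trabs, *A uniform central limit theorem and efficiency for deconvolution estimators*, Electronic Journal of Statistics, vol. 6, pp. 2486–2518, 2012.
17. E. M. Stein, *Harmonic analysis: real-variable methods, orthogonality, and oscillatory integrals*, Princeton University Press, 1993.
18. B. T. Trang, and C. X. Phuong, *Strong consistency of a deconvolution estimator of cumulative distribution function*, Statistics, Optimization and Information Computing, vol. 11, pp. 922–935, 2023.
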